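# Biased Encouragements and Quadratic Forms in a Short Proof of Validity for the Studentized Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Fogarty, Lee, Kelz and Keele: in a paired instrumental variable study, their sensitivity analysis for the effect ratio keeps its level asymptotically when effects are heterogeneous. The existing argument develops one limit theory for the test statistic and another for its reference distribution, then revisits both for each choice of standard error. We cover all of these with one lemma on independent random variables, which rests on Lindeberg's theorem and a one-line variance bound for quadratic forms. The lemma yields a formula for the rejection probability. Both the validity of the test and the power comparison for covariate-assisted standard errors follow from this formula. Our regularity conditions are implied by the original ones.

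## 1. Introduction

### 1.1. Hidden bias and heterogeneous effects

In a matched instrumental variable study, one member of each pair is encouraged to take a treatment. When encouragement is not randomized, a sensitivity analysis measures how far it must depart from a coin flip before a finding is overturned. Classical methods need a null hypothesis that specifies every individual's effect (Rosenbaum 2002, §§4–5).

Fogarty, Lee, Kelz and Keele (2021), hereafter FLKK, remove this requirement. Their Proposition 1 states that a studentized test, with a critical value computed from biased sign changes, is asymptotically valid when only the effect ratio is specified. Their Proposition 6 extends this to standard errors that use covariates, and shows that doing so loses no power in the limit. We prove both propositions.

### 1.2. Existing arguments and the steps that can be removed

FLKK obtain their first proposition from Fogarty (2020). That work constructs an unobservable variable that stochastically dominates the numerator of the test statistic, bounds its mean and variance, and proves it asymptotically Normal. Fogarty (2023) bounds the mean more directly through inverse probability weighting, but the standard error and the critical value still require their own analysis. Zhang and Heng (2024) allow covariate-assisted standard errors in more general matched designs, but use Normal critical values.

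For the random critical value, FLKK use a bivariate central limit theorem for two copies of the reference statistic, the criterion of Hoeffding (1952), and the Slutsky theorem for randomization distributions of Chung and Romano (2013). They analyze the conventional, regression-based and pairs of pairs standard errors separately, for the observed data and again for the reference variables.

Our proof is also a Normal approximation, but it makes the approximation only once. Each squared standard error is proportional to a quadratic form whose matrix has unit diagonal and bounded eigenvalues. Setting one coordinate at a time to zero bounds the variance of every such form, with no centering and no expansion into fourth moments. Given the data, the reference variables are independent and have the same deterministic bounds as the observed ones. A single lemma therefore handles both statistics and all three standard errors. We need no dominating variable, no bivariate limit, no theory of randomization distributions and no limits of population moments.

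Several ingredients are borrowed. The bound on the mean is the weighting argument of Fogarty (2023), specialized to pairs. The expectation of the quadratic form is computed in Fogarty (2018). The variance inequality is that of Efron and Stein (1981). Applying a central limit theorem conditionally on the data is standard for the wild bootstrap (Liu 1988). See also Bai et al. (2026) for a joint treatment of a class of quadratic-form variance estimators in randomized experiments. Apart from Lindeberg's theorem and elementary facts about convergence, everything we use is proved below.

## 2. A paired encouragement design and its sensitivity analysis

### 2.1. Notation and a model for biased encouragements

Individual $j=1,2$ of pair $i=1,\dots,n$ has encouragement $Z_{ij}\in\{0,1\}$, with $Z_{i1}+Z_{i2}=1$. The potential outcomes $y_{ij}(z)$, potential exposures $d_{ij}(z)$ and covariates are fixed. We observe $Y_{ij}=y_{ij}(Z_{ij})$ and $D_{ij}=d_{ij}(Z_{ij})$. All probabilities are conditional on the study population and the pairing.

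Fix $\Gamma\ge1$ and set $c=(\Gamma-1)/(\Gamma+1)\in[0,1)$. Under the sensitivity model of Rosenbaum (2002, §4), the signs $S_i=Z_{i1}-Z_{i2}$ are independent and

$$
\frac{1-c}{2}\;\le\;\pi_i=\operatorname{pr}(S_i=1)\;\le\;\frac{1+c}{2}. \tag{1}
$$

The hypothesis of interest fixes the effect ratio (Baiocchi et al. 2010), whose denominator is assumed nonzero:

$$
H_{weak}^{(\lambda_0)}:\quad \frac{\sum_{i,j}\{y_{ij}(1)-y_{ij}(0)\}}{\sum_{i,j}\{d_{ij}(1)-d_{ij}(0)\}}=\lambda_0 .
$$

### 2.2. Three standard errors as one quadratic form

Let $\mathbf Q$ be a nonrandom matrix with $n$ rows. Let $\mathbf H$ be the orthogonal projection onto its column space, with diagonal entries $h_{ii}<1$. Put

$$
\boldsymbol\Delta=\operatorname{diag}\{(1-h_{ii})^{-1/2}\},\qquad \mathbf A=\boldsymbol\Delta(\mathbf I-\mathbf H)\boldsymbol\Delta .
$$

The matrix $\mathbf A$ is symmetric with unit diagonal, and its eigenvalues lie in $[0,(1-\max_i h_{ii})^{-1}]$. For $\mathbf x\in\mathbb R^n$, the standard error of FLKK is $\operatorname{se}(\bar x;\mathbf Q)=n^{-1}(\mathbf x^T\mathbf A\mathbf x)^{1/2}$. The studentized mean is thus

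$$
T(\mathbf x)=\frac{\sum_i x_i}{(\mathbf x^T\mathbf A\mathbf x)^{1/2}}, \tag{2}
$$

with any convention when the denominator vanishes. FLKK consider three choices.

- **Conventional.** $\mathbf Q=\mathbf 1_n$, which gives $\mathbf x^T\mathbf A\mathbf x=\frac{n}{n-1}\sum_i(x_i-\bar x)^2$.
- **Regression-based.** $\mathbf Q_{reg}$ contains an intercept and the within-pair covariate averages.
- **Pairs of pairs** (Abadie and Imbens 2008). Pair $i$ is grouped with a similar pair $\mathcal J(i)$, and $\mathbf Q_{PoP}$ contains the group indicators. For even $n$, $\mathbf x^T\mathbf A\mathbf x=\frac12\sum_i(x_i-x_{\mathcal J(i)})^2$. For odd $n$, one group is a triple.

### 2.3. The test and its reference distribution

Let $V_1,\dots,V_n$ be independent signs, independent of $\mathbf Z$, with $\operatorname{pr}(V_i=1)=(1+c)/2$. Each has mean $c$ and variance $1-c^2$. Define

$$
\zeta_i=S_i\{Y_{i1}-Y_{i2}-\lambda_0(D_{i1}-D_{i2})\},\qquad L_i=\zeta_i-c|\zeta_i|,\qquad B_i=(V_i-c)|\zeta_i| .
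$$

For $0<\alpha<1$, the critical value and the test are

$$
q(\mathbf Z)=\inf\big\{t:\operatorname{pr}\{T(\mathbf B)\le t\mid\mathbf Z\}\ge1-\alpha\big\},\qquad
\varphi_{\mathbf Q}=\mathbb 1\{T(\mathbf L)\ge q(\mathbf Z)\}.
$$

## 3. Level and power from a single formula

### 3.1. Validity under effect heterogeneity

Write $\mu_i=E(L_i)$, $\sigma^2=\sum_i\operatorname{var}(L_i)$ and $k_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard Normal distribution function. Conditions R1 and R2 are stated in §A.2, where we also derive them from the conditions of FLKK.

**Proposition 1.** *Assume (1) and Conditions R1 and R2. Then*

$$
E(\varphi_{\mathbf Q})=\Phi\left\{\frac{\sum_i\mu_i-k_\alpha(\sigma^2+\boldsymbol\mu^T\mathbf A\boldsymbol\mu)^{1/2}}{\sigma}\right\}+o(1). \tag{3}
$$

*If in addition $H_{weak}^{(\lambda_0)}$ holds and $\alpha\le1/2$, then $\limsup_{n\to\infty}E(\varphi_{\mathbf Q})\le\alpha$.*

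The proof is in §B.1. The case $\mathbf Q=\mathbf 1_n$ is Proposition 1 of FLKK, and the general case contains the first assertion of their Proposition 6. We use upper and lower limits, which agree with their limits whenever those exist.

Formula (3) displays the two sources of conservativeness. The sum $\sum_i\mu_i$ is nonpositive under the null, and the term $\boldsymbol\mu^T\mathbf A\boldsymbol\mu$ is always nonnegative.

### 3.2. Improved power through effect modification

The matrix $\mathbf Q$ enters (3) only through $\boldsymbol\mu^T\mathbf A\boldsymbol\mu$. Comparing two tests therefore amounts to comparing two nonrandom numbers.

**Proposition 2.** *Assume (1) and Condition R1, and let $\alpha\le1/2$. Suppose that either*

*(a) the column space of $\mathbf Q$ contains $\mathbf 1_n$ and $\max_i h_{ii}\to0$; or*

*(b) $\mathbf Q=\mathbf Q_{PoP}$ and $\liminf_{n} n^{-1}\sum_i(\mu_i-\bar\mu)(\mu_{\mathcal J(i)}-\bar\mu)\ge0$, where the sum omits the triple if $n$ is odd.*

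*Then, under the null and the alternative alike,*

$$
\liminf_{n\to\infty}\{E(\varphi_{\mathbf Q})-E(\varphi_{\mathbf 1_n})\}\ge0 .
$$

The proof is in §B.2. This is the second assertion of Proposition 6 of FLKK. Their conditions on $\mathbf Q_{reg}$ imply (a), and their proof for pairs of pairs assumes the inequality in (b).

*Remark 1.* The proofs of (3) and Proposition 2 use the bounds in (1) only to keep $\pi_i(1-\pi_i)$ away from zero. Both results therefore remain true when the test is run at $\Gamma$ but the model holds only at some larger fixed value.

## 4. Summary

The observed statistic and its reference statistic are the same function (2) of independent variables with the same bounds. One approximation to the tail of that function identifies the critical value and then gives the rejection probability. The null hypothesis enters only through an inequality for the mean in each pair. The standard error enters the limit theory only through its unit diagonal and a bound on its eigenvalues. In particular, validity allows the number of covariates to grow with $n$, provided the leverages stay away from one.

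## Appendix A. Review

### A.1. Preliminaries

The population, $\lambda_0$, the $\pi_i$ and $\mathbf Q$ may all change with $n$, while $\Gamma$ and $\alpha$ are fixed. Put $y^*_{ij}(z)=y_{ij}(z)-\lambda_0d_{ij}(z)$, and define $\tau_i$ and $\eta_i$ by

$$
\tau_i+\eta_i=y^*_{i1}(1)-y^*_{i2}(0),\qquad \tau_i-\eta_i=y^*_{i2}(1)-y^*_{i1}(0).
$$

These are the quantities $\bar\tau_i$ and $\eta_i$ of FLKK. The right-hand sides are the two possible values of $\zeta_i$, so

$$
\zeta_i=\tau_i+S_i\eta_i .
$$

Since $2\tau_i=\sum_j\{y^*_{ij}(1)-y^*_{ij}(0)\}$, the hypothesis $H_{weak}^{(\lambda_0)}$ says that $\sum_i\tau_i=0$.

### A.2. Regularity conditions

**Condition R1.** As $n\to\infty$,

$$
\liminf n^{-1}\sum_i\eta_i^2>0,\qquad \max_i(\tau_i^2+\eta_i^2)=o(n),\qquad \sum_i(\tau_i^2+\eta_i^2)=O(n).
$$

**Condition R2.** $\limsup_{n}\max_i h_{ii}<1$.

Conditions 1 and 2 of FLKK imply R1. Their Condition 1 includes the first requirement. It also includes $\sum_i(\tau_i^4+\eta_i^4)=o(n^2)$, which gives the second. Their Condition 2 says that $n^{-1}\sum_iE(\zeta_i^2)$ converges. This gives the third, because

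$$
E(\zeta_i^2)=\tau_i^2+\eta_i^2+2(2\pi_i-1)\tau_i\eta_i\ge(1-c)(\tau_i^2+\eta_i^2).
$$

Condition R2 is automatic for $\mathbf 1_n$, where $h_{ii}=1/n$, and for $\mathbf Q_{PoP}$, where $h_{ii}\le1/2$. For other matrices, including $\mathbf Q_{reg}$, FLKK impose their Condition 3. Under it the number of columns is fixed, each column has bounded average fourth power, and $n^{-1}\mathbf Q^T\mathbf Q$ has an invertible limit. The rows then satisfy $\max_i\|\mathbf Q_i\|^2=O(n^{1/2})$, so

$$
\max_ih_{ii}\le\frac{\max_i\|\mathbf Q_i\|^2}{\lambda_{\min}(\mathbf Q^T\mathbf Q)}=O(n^{-1/2}).
$$

## Appendix B. Proofs

### B.1. Proposition 1

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart 2013, §3.1). If $F,F_1,\dots,F_n$ are square-integrable functions of independent variables $X_1,\dots,X_n$, and $F_i$ does not involve $X_i$, then

$$
\operatorname{var}(F)\le\sum_iE\{(F-F_i)^2\}. \tag{4}
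$$

To see this, let $P_i=E(\,\cdot\mid X_1,\dots,X_i)-E(\,\cdot\mid X_1,\dots,X_{i-1})$. These are mutually orthogonal projections in $L^2$, and $P_iF_i=0$ by independence. Hence $\operatorname{var}(F)=\sum_i\|P_i(F-F_i)\|_{L^2}^2$, which gives (4).

**Lemma 1.** *For each $n$, let $X_1,\dots,X_n$ be independent with $|X_i|\le b_i$, for constants satisfying $\max_ib_i^2=o(n)$ and $\sum_ib_i^2=O(n)$. Let $\mathbf A$ be a nonrandom symmetric matrix with unit diagonal and eigenvalues in $[0,K]$, where $K\ge1$ does not depend on $n$. Put*

$$
\mathbf m=E(\mathbf X),\qquad v^2=\sum_i\operatorname{var}(X_i),\qquad s^2=v^2+\mathbf m^T\mathbf A\mathbf m .
$$

*(i) We have $\mathbf X^T\mathbf A\mathbf X=s^2+o_p(n)$.*

*(ii) Suppose $\liminf v^2/n>0$. If $t_n$, which may depend on $\mathbf X$, converges in probability to a finite constant $t$, then*

$$
\operatorname{pr}\{T(\mathbf X)\ge t_n\}=\Phi\left(\frac{\sum_im_i-ts}{v}\right)+o(1).
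$$

*Proof.* (i) By independence and the unit diagonal, $F=\mathbf X^T\mathbf A\mathbf X$ has mean $s^2$. Let $F_i$ be its value when $X_i$ is replaced by zero. Then $F-F_i=X_i\{(2\mathbf A-\mathbf I)\mathbf X\}_i$, so (4) gives

$$
\operatorname{var}(F)\le\big(\max_ib_i^2\big)\,E\|(2\mathbf A-\mathbf I)\mathbf X\|^2\le4K^2\big(\max_ib_i^2\big)\sum_ib_i^2=o(n^2).
$$

Chebyshev's inequality proves (i).

(ii) Since $v^2\le s^2=E(F)\le K\sum_ib_i^2$, both $v$ and $s$ are of exact order $n^{1/2}$. By (i), $\operatorname{pr}(F>0)\to1$ and $(t_nF^{1/2}-ts)/v=o_p(1)$. When $F>0$, the event $T(\mathbf X)\ge t_n$ is

$$
\frac{\sum_i(X_i-m_i)}{v}-\frac{t_nF^{1/2}-ts}{v}\;\ge\;\frac{ts-\sum_im_i}{v}.
$$

The summands $(X_i-m_i)/v$ are bounded by $2\max_ib_i/v\to0$. By Lindeberg's theorem, the left side converges in distribution to a standard Normal. Its tail probabilities converge uniformly because $\Phi$ is continuous. The right side is nonrandom, so (ii) follows. ∎

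*Proof of Proposition 1.* The constants $b_i=2(|\tau_i|+|\eta_i|)$ bound $|\zeta_i|$, $|L_i|$ and $|B_i|$ under every assignment. By R1 and R2, these constants and the matrix $\mathbf A$ meet the requirements of Lemma 1 for large $n$.

Write $L_i=f(\zeta_i)$, where $f(x)=x-c|x|$ has slopes $1\pm c$. Since $\zeta_i$ takes the values $\tau_i\pm\eta_i$,

$$
\operatorname{var}(\zeta_i)=4\pi_i(1-\pi_i)\eta_i^2\ge(1-c^2)\eta_i^2,\qquad \operatorname{var}(L_i)\ge(1-c)^2\operatorname{var}(\zeta_i).
$$

By R1, there is a $\delta>0$ such that $\sum_i\operatorname{var}(\zeta_i)$ and $\sigma^2$ both exceed $2\delta n$ for large $n$.

*The critical value.* Let $\Omega_n$ be the finite set of assignments for which $\sum_i\zeta_i^2\ge\delta n$. Lemma 1(i), applied to $\boldsymbol\zeta$ and the identity matrix, gives $\operatorname{pr}(\mathbf Z\in\Omega_n)\to1$. Choose $\mathbf z_n\in\Omega_n$ to maximize $|q(\mathbf z)-k_\alpha|$.

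Given $\mathbf Z=\mathbf z_n$, the $B_i$ are independent with mean zero and total variance at least $(1-c^2)\delta n$. Lemma 1(ii), with $\mathbf m=\mathbf 0$ and $s=v$, gives

$$
\operatorname{pr}\{T(\mathbf B)\ge t\mid\mathbf Z=\mathbf z_n\}\to\Phi(-t)\quad\text{for every }t.
$$

As $\Phi$ is continuous and strictly increasing, $q(\mathbf z_n)\to k_\alpha$. By the choice of $\mathbf z_n$, it follows that $q(\mathbf Z)\to k_\alpha$ in probability.

*The rejection probability.* Lemma 1(ii) with $\mathbf X=\mathbf L$ and $t_n=q(\mathbf Z)$ is exactly (3).

*The level.* For $(1-c)/2\le p\le(1+c)/2$ we have $pf(x)\le(1-c^2)x/2$, as one checks separately for $x\ge0$ and $x<0$. Both $\pi_i$ and $1-\pi_i$ lie in this range, so

$$
\mu_i=\pi_if(\tau_i+\eta_i)+(1-\pi_i)f(\tau_i-\eta_i)\le(1-c^2)\tau_i .
$$

Under the null, therefore, $\sum_i\mu_i\le0$. Also $\boldsymbol\mu^T\mathbf A\boldsymbol\mu\ge0$, and $k_\alpha\ge0$ when $\alpha\le1/2$. The argument of $\Phi$ in (3) is thus at most $-k_\alpha$, and $\Phi(-k_\alpha)=\alpha$. ∎

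### B.2. Proposition 2

Condition R2 holds in both cases, so (3) applies to both tests. Let $W=\sum_i(\mu_i-\bar\mu)^2$. For the conventional test, the quadratic form in (3) equals $nW/(n-1)\ge W$. Recall that $k_\alpha\ge0$, that $\sigma^2\ge2\delta n$ for large $n$, and that $\Phi$ is increasing and Lipschitz. It therefore suffices to show that the matrix $\mathbf A$ built from $\mathbf Q$ satisfies

$$
\boldsymbol\mu^T\mathbf A\boldsymbol\mu\le W+o(n).
$$

In case (a), $\boldsymbol\Delta-\mathbf I\to\mathbf 0$ in operator norm and $\|\boldsymbol\mu\|^2\le\sum_ib_i^2=O(n)$. Hence

$$
\boldsymbol\mu^T\mathbf A\boldsymbol\mu=\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+o(n)\le W+o(n),
$$

because $\bar\mu\mathbf 1_n$ lies in the column space of $\mathbf Q$.

In case (b), for even $n$,

$$
\boldsymbol\mu^T\mathbf A\boldsymbol\mu=\tfrac12\sum_i(\mu_i-\mu_{\mathcal J(i)})^2=W-\sum_i(\mu_i-\bar\mu)(\mu_{\mathcal J(i)}-\bar\mu)\le W+o(n).
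$$

For odd $n$, the triple contributes $O(\max_ib_i^2)=o(n)$ to each of $\boldsymbol\mu^T\mathbf A\boldsymbol\mu$ and $W$, so the same bound holds. ∎
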